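# ITERATED DUALITY FOR SMOOTH DC OPTIMIZATION PROBLEMS: CLASSIFICATION ON SUBLEVEL SETS AND HIDDEN CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the DC (difference of two convex functions) problem of minimizing $f=g-h$ on $\mathbb R^n$, where $g$ and $h$ are $C^\infty$, supercoercive, and have positive definite Hessians. Its convexification (Toland) dual is a problem of the same type, so it can be decomposed anew and dualized again. We determine what this process produces. If $n\ge2$ and $f$ is a coercive Morse function, then, below any prescribed level, the iterated duals of $f$ are exactly the functions $f\circ\Phi$ with $\Phi$ an orientation-preserving diffeomorphism. For every $n$, a smooth coercive $f$ has a single critical point, which is nondegenerate, if and only if, for each level, the function $f(x)+\frac12|z|^2$ on $\mathbb R^{2n}$ has a twofold dual that is strongly convex below that level. A planar example shows that one dualization is not enough. It also shows that, without the slack variable $z$, the restriction to a level cannot be dropped and the number of dualizations cannot be bounded.

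**Key words.** DC programming, convexification dual, Toland duality, DC decomposition, hidden convexity

**AMS subject classifications.** 90C26, 90C46, 49N15, 58K05

## 1. Introduction

Let $f_1,f_2$ and $g_1,g_2$ be convex functions on spaces $X$ and $Y$, and let $A:X\to Y$ be linear. Fang, Li, and Yang [6] attach two dual problems to the minimization of $f_1-f_2+(g_1-g_2)\circ A$. With
$$\Theta(u,v,y):=-f_1^*(u-A^*y)+f_2^*(u)-g_1^*(y+v)+g_2^*(v),$$
these are the Fenchel dual and the convexification dual,
$$(D^F)\quad \sup_{y}\ \inf_{u,v}\ \Theta(u,v,y),\qquad\qquad (D^C)\quad \inf_{u,v}\ \sup_{y}\ \Theta(u,v,y),$$
where $u\in\operatorname{dom}f_2^*$ and $v\in\operatorname{dom}g_2^*$. Each has one of the two properties that one wants of a dual problem. Problem $(D^F)$ is a concave maximization, but it can have a gap even on the real line [6, Example 3.2]. Problem $(D^C)$ has no gap under a closure condition, but it is in general nonconvex.

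Suppose that the spaces are Euclidean and the four functions are finite. Put $g:=f_1+g_1\circ A$ and $h:=f_2+g_2\circ A$. Evaluating the inner supremum in $(D^C)$ by Fenchel's theorem, and minimizing over $(u,v)$ with $u+A^*v$ fixed, we arrive at the pair of Toland [14] and Singer [13]:
$$(P)\quad\inf_{x\in\mathbb R^n}\{g(x)-h(x)\},\qquad\qquad (D)\quad\inf_{y\in\mathbb R^n}\{h^*(y)-g^*(y)\}.$$
This pair is the basis of DC programming (cf. [8]).

A point stressed in [6] is that the duals are built from the conjugates of the convex components, and not from the objective itself. Thus $(D)$ changes when a convex function is added to both $g$ and $h$. Moreover, $(D)$ is again a DC problem. If we change its decomposition and dualize once more, we do not return to $(P)$, although the optimal value is kept and solutions are carried along by explicit maps. This raises two questions. Which problems can be reached from $(P)$ in this way? When is one of them convex, so that the two desirable properties are obtained together?

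The closest earlier work concerns what one dualization preserves. Toland [14] matched the critical points of $(P)$ and $(D)$. Recently, Zhang [15, section 3.7] showed for DC functions on Banach spaces that the homotopy types of sublevel sets, the Morse critical points, and the min-max values are preserved, independently of the decomposition. Such results give necessary conditions for two problems to be linked by duality, but do not construct a link. In another direction, Boumal, Criscitiello, and Rebjock [4] proved that large classes of Polyak–Łojasiewicz functions become convex after a smooth change of variables. That change of variables is obtained from a flow and is not related there to conjugation.

The aim of this paper is to answer both questions for $C^\infty$ data on $\mathbb R^n$. A routine application of Moser's path method [9] shows that each iterated dual of a smooth coercive $f$ has the form $f\circ\Phi$ (Proposition 2.6). Our first main result is the converse: *if $n\ge2$ and $f$ is a coercive Morse function, then for every orientation-preserving diffeomorphism $\Phi$ and every level $c$, some iterated dual of $f$ coincides exactly with $f\circ\Phi$ below $c$* (Theorem 4.5). Hence, on sublevel sets of such functions, DC duality has no invariants other than those of changes of variables.

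Our second main result is that spurious critical points are the only obstruction to a convex dual: *if a smooth coercive $f$ has a single critical point and this point is nondegenerate, then, after $n$ slack variables are added, two dualizations make the problem strongly convex below any given level* (Theorem 5.2). The converse also holds, and the number two is optimal (Theorem 5.3). These are existence results. The decompositions depend on the global geometry of $f$, and no claim is made about computing them.

Section 3 uses several known ideas. Ballantine [3] factored matrices into positive definite ones. Abdelgalil and Georgiou [1], [2] approximated, and then factored, the diffeomorphisms isotopic to the identity of a closed manifold by means of optimal transport maps. Triangular maps arise as anisotropic limits of gradient maps in Carlier, Galichon, and Santambrogio [5]. Our use of slack variables resembles the padding device for normalizing flows (cf. [7]). However, dualization acts like composition with a gradient map only in a limit, so these ideas yield only approximations. To obtain equality we solve a functional equation near each critical point by the unstable manifold theorem, as is classical for Bellman equations. We then carry the remaining error out of the region of interest by further dualizations.

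Section 2 collects notation and basic lemmas. Section 3 treats approximation by iterated duals, and section 4 proves the exact classification. Hidden convexity and the sharpness of the results are the subject of section 5.

## 2. Notation and preliminaries

Smooth means $C^\infty$. The space $C^\infty(\mathbb R^n)$ carries the metrizable topology of uniform convergence of all derivatives on compact sets, and $\operatorname{cl}$ denotes closure in this topology. Convergence in $C^k_{\rm loc}$ is understood in the same way. Statements about sequences are meant for all sufficiently large indices. Unless stated otherwise, a *ball* is closed and centered at the origin. Matrices carry the operator norm.

A function $f$ is *coercive* if $f(x)\to+\infty$ as $|x|\to\infty$. A smooth function is a *Morse function* if its Hessian is nonsingular at every critical point. A coercive Morse function has only finitely many critical points in each sublevel set.

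Let $\mathcal L$ be the class of smooth functions $a$ such that $D^2a(x)$ is positive definite for every $x$ and $a(x)/|x|\to+\infty$ as $|x|\to\infty$. For $a\in\mathcal L$, the map $\nabla a$ is an orientation-preserving diffeomorphism of $\mathbb R^n$, the conjugate $a^*$ belongs to $\mathcal L$, and
$$\nabla a^*=(\nabla a)^{-1},\qquad D^2a^*=(D^2a\circ\nabla a^*)^{-1}\tag{2.1}$$
(cf. [11, section 26]). We shall use the following implication:
$$a_j,a\in\mathcal L,\quad a_j\to a\text{ in }C^\infty\quad\Longrightarrow\quad a_j^*\to a^*\text{ in }C^\infty.\tag{2.2}$$
Indeed, if $y_j\to y$, then the minimizers of the convex functions $a_j-\langle y_j,\cdot\rangle$ converge to the unique minimizer of $a-\langle y,\cdot\rangle$. So $\nabla a_j^*\to\nabla a^*$ locally uniformly. Young's equality then gives convergence of the values, and (2.1) gives convergence of the higher derivatives.

**Definition 2.1.** *A function $w$ is a dual of $f$ if there are $g,h\in\mathcal L$ with $f=g-h$ and $w=h^*-g^*$. Let $\mathcal D_1(f)$ be the set of duals of $f$, and let $\mathcal D_{m+1}(f)$ be the set of duals of members of $\mathcal D_m(f)$. The members of $\mathcal D(f):=\bigcup_{m\ge1}\mathcal D_m(f)$ are the iterated duals of $f$.*

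The relation "is a dual of" is symmetric.

**Lemma 2.2.** *Let $a,b$ be smooth, let $B$ be a ball, and suppose that $D^2a,D^2b>\mu I$ on $B$, where $\mu>0$. Then there is a smooth convex function $r$, vanishing on $B$, such that $D^2(a+r),D^2(b+r)>\mu I$ on $\mathbb R^n$. In particular, $a+r,b+r\in\mathcal L$.*

*Proof.* Let $R$ be the radius of $B$. The assumed inequalities persist on a ball of radius $R'>R$. Choose a smooth nondecreasing convex function $\rho$ that vanishes on $(-\infty,R^2]$ and satisfies
$$2\rho'(|x|^2)>\mu+\|D^2a(x)\|+\|D^2b(x)\|\quad\text{whenever }|x|\ge R'.$$
Then $r(x):=\rho(|x|^2)$ satisfies $D^2r(x)\ge2\rho'(|x|^2)I$ and has the required properties. ∎

Take $a=f+\lambda|\cdot|^2$ and $b=\lambda|\cdot|^2$ with $\lambda$ large. The lemma shows that every smooth $f$ has a dual, and hence that $f\in\mathcal D_2(f)$.

**Lemma 2.3.** *Let $g,h\in\mathcal L$, $f=g-h$, and $w=h^*-g^*$. Then the following assertions hold:*

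(i) *$w(\nabla h(x))\le f(x)\le w(\nabla g(x))$ for each $x$.*

(ii) *$\langle\nabla g(x')-\nabla h(x),\,x'-x\rangle\ge f(x')-f(x)$ for all $x,x'$.*

(iii) *$h^*-(h+tf)^*=t\int_0^1f\circ\nabla(h+stf)^*\,ds$ for each $t\in[0,1]$.*

(iv) *$\mathcal D_2(\lambda f)=\lambda\mathcal D_2(f)$ for each $\lambda>0$.*

*Proof.* Assertion (i) follows from Young's equality for one of $g,h$ and the Young–Fenchel inequality for the other. Assertion (ii) is the sum of the gradient inequalities for $g$ at $x'$ and for $h$ at $x$.

For (iii), note that $h+tf=(1-t)h+tg\in\mathcal L$. By the implicit function theorem, $x_t(y):=\nabla(h+tf)^*(y)$ is smooth in $(t,y)$. Differentiating Young's equality gives $\partial_t(h+tf)^*(y)=-f(x_t(y))$, and it remains to integrate.

Finally, (iv) follows from $(\lambda a)^*=\lambda a^*(\cdot/\lambda)$ and $(\lambda a(\cdot/\lambda))^*=\lambda a^*$. ∎

By (i), $f$ and $w$ have the same infimum, and $\nabla g^*$ sends each minimizer of $w$ to a minimizer of $f$.

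**Lemma 2.4.** *Let $g,h\in\mathcal L$, and let $F_j\to g-h$ in $C^\infty$. Then $F_j=g_j-h_j$ with $g_j,h_j\in\mathcal L$ such that $g_j\to g$ and $h_j\to h$ in $C^\infty$. If $D^2g,D^2h>\mu I$ on $\mathbb R^n$ for some $\mu>0$, then the same can be required of $g_j$ and $h_j$.*

*Proof.* Let $B_k$ be the ball of radius $k$. Choose $\mu_k>0$ with $D^2g,D^2h>\mu_kI$ on $B_k$, taking $\mu_k=\mu$ in the second case. Since $h+F_j\to g$, there are indices $k(j)\to\infty$ such that $D^2(h+F_j)>\mu_{k(j)}I$ on $B_{k(j)}$. Apply Lemma 2.2 to $h$ and $h+F_j$ on this ball to get $r_j$. Put $h_j:=h+r_j$ and $g_j:=h_j+F_j$. ∎

Together with (2.2), this gives the following.

**Corollary 2.5.** *If $F\in\operatorname{cl}\mathcal D(f)$, then $\operatorname{cl}\mathcal D(F)\subseteq\operatorname{cl}\mathcal D(f)$.*

The next proposition is the easy half of the classification.

**Proposition 2.6.** *If $f$ is smooth and coercive, then each $w\in\mathcal D(f)$ equals $f\circ\Phi$ for some orientation-preserving diffeomorphism $\Phi$ of $\mathbb R^n$.*

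*Proof.* By induction, it suffices to treat $f=g-h$ and $w=h^*-g^*$. With $x_t$ as above, put $W_t:=\int_0^1f\circ x_{st}\,ds$. This is a smooth family, and
$$W_0=f\circ\nabla h^*,\qquad W_1=w,\qquad tW_t=h^*-(h+tf)^*.$$
Since $y=(1-s)\nabla h(x_s)+s\nabla g(x_s)$, we have $|x_s(y)|\to\infty$ uniformly in $s$ as $|y|\to\infty$. Hence $W_t$ is coercive uniformly in $t$.

For $t>0$, we have $t\nabla W_t=x_0-x_t$ and $t\,\partial_tW_t=f(x_t)-W_t$. Young's equality and Taylor's formula give
$$t\bigl(W_t-f(x_t)\bigr)=h(x_t)-h(x_0)-\langle\nabla h(x_0),x_t-x_0\rangle=\langle C_t(x_t-x_0),x_t-x_0\rangle,$$
where $C_t:=\int_0^1(1-s)D^2h(x_0+s(x_t-x_0))\,ds$. Therefore $\partial_tW_t=-\langle C_t\nabla W_t,\nabla W_t\rangle$.

It follows that $W_t$ is constant along the trajectories of the smooth time-dependent vector field $C_t\nabla W_t$. By coercivity, these trajectories exist on all of $[0,1]$. The time-one map $\Xi$ is then an orientation-preserving diffeomorphism, and $w=f\circ\nabla h^*\circ\Xi^{-1}$. ∎

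We close this section with the form of the unstable manifold theorem that we need. It includes the continuous dependence of the manifold on the map; see [10, Chapter 2, section 6] and [12, Chapter 5].

**Lemma 2.7.** *Let $\Sigma$ be a smooth diffeomorphism of $\mathbb R^n\times\mathbb R^n$ that maps $\mathbb R^n\times\{0\}$ onto itself. Suppose that $(x_0,0)$ is a hyperbolic fixed point whose unstable subspace is $\mathbb R^n\times\{0\}$, and that $D\Sigma(x_0,0)$ is a multiple of the identity on this subspace. Let $\Sigma_j$ be smooth diffeomorphisms converging to $\Sigma$ in $C^1_{\rm loc}$. Then there are an open ball $O$ centered at $x_0$, hyperbolic fixed points $e_j\to(x_0,0)$ of $\Sigma_j$, and smooth maps $\gamma_j:O\to\mathbb R^n$ with $\gamma_j\to0$ in $C^1(O)$, such that the graph of $\gamma_j$ contains $e_j$, lies in the unstable manifold of $e_j$, and is mapped into itself by $\Sigma_j^{-1}$.*

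## 3. Partial gradient maps and approximation by iterated duals

No coercivity or nondegeneracy is assumed in this section.

**Lemma 3.1.** *If $F$ is smooth and $a,b\in\mathcal L$, then $F\circ\nabla a\circ\nabla b\in\operatorname{cl}\mathcal D_2(F)$.*

*Proof.* Fix $t_j\downarrow0$. We claim that if $G_j\to G$ in $C^\infty$, then $t_jG_j$ has a dual $t_jH_j$ with $H_j\to G\circ\nabla a$.

Indeed, $t_jG_j\to a^*-a^*$. By Lemma 2.4, there are $h_j\in\mathcal L$ with $h_j+t_jG_j\in\mathcal L$ and $h_j\to a^*$. By Lemma 2.3(iii), the corresponding dual is $t_jH_j$, where
$$H_j=\int_0^1G_j\circ\nabla(h_j+st_jG_j)^*\,ds.$$
Applying (2.2) along arbitrary sequences $s_j\in[0,1]$, we see that the integrand converges to $G\circ\nabla a$ in $C^\infty$, uniformly in $s$. This proves the claim.

Use the claim first with $G_j=F$ and $a$, and then with $H_j$ and $b$. We obtain $K_j\to F\circ\nabla a\circ\nabla b$ with $t_jK_j\in\mathcal D_2(t_jF)$. By Lemma 2.3(iv), $K_j\in\mathcal D_2(F)$. ∎

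Divide the coordinates into two groups $x$ and $z$, in any way. We call
$$\tau(x,z)=(\nabla_x\theta(x,z),\,z)$$
a *partial gradient map* if $\theta$ is smooth and $D^2_{xx}\theta$ is positive definite everywhere.

**Lemma 3.2.** *Each partial gradient map is a $C^\infty$ limit of maps $\Lambda_j\nabla b_j$, where $b_j\in\mathcal L$ and $\Lambda_j$ is a positive diagonal matrix.*

*Proof.* Choose $\eta_j\in(0,1/j)$ so small that $\theta+|z|^2/(2\eta_j)$ has positive definite Hessian on the ball of radius $j$. By Lemma 2.2, it agrees on this ball with some $b_j\in\mathcal L$. With $\Lambda_j:=\operatorname{diag}(I,\eta_jI)$, we have $\Lambda_j\nabla b_j=(\nabla_x\theta,\ z+\eta_j\nabla_z\theta)$ on the ball. ∎

**Theorem 3.3.** *Let $f$ be smooth on $\mathbb R^n$, $n\ge1$, and let $\Phi$ be an orientation-preserving diffeomorphism of $\mathbb R^n$. Then $f\circ\Phi\in\operatorname{cl}\mathcal D(f)$.*

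*Proof.* The set $\operatorname{cl}\mathcal D(f)$ contains $f$. A positive diagonal matrix is the gradient of a quadratic member of $\mathcal L$. So, by Corollary 2.5 and Lemmas 3.1 and 3.2, this set is invariant under $F\mapsto F\circ\tau$ for each partial gradient map $\tau$. It therefore suffices to show that, on each ball $B$, the map $\Phi$ is a finite composition of partial gradient maps.

The diffeomorphisms $x\mapsto t\Phi(0)+(\Phi(tx)-\Phi(0))/t$ join $\Phi$ smoothly to $D\Phi(0)$. Since the group of matrices with positive determinant is connected, $\Phi$ is smoothly isotopic to the identity. Cut off the velocity field of the isotopy outside a compact set containing the trajectories of $B$, and subdivide the time interval. Then $\Phi$ agrees on $B$ with a finite composition of maps $\mathrm{id}+V$, where $V$ has compact support and $\sup\|DV\|<1$.

Let $V^i:=(V_1,\dots,V_i,0,\dots,0)$. Each $\mathrm{id}+V^i$ is an orientation-preserving diffeomorphism, and
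$$\mathrm{id}+V=\tau_n\circ\dots\circ\tau_1,\qquad \tau_i:=(\mathrm{id}+V^i)\circ(\mathrm{id}+V^{i-1})^{-1}.$$
The map $\tau_i$ changes only the $i$th coordinate, so its $i$th component has a positive derivative in $x_i$. Integrating this component in $x_i$ gives a function $\theta$ that exhibits $\tau_i$ as a partial gradient map. ∎

With slack variables, two dualizations are enough, up to a rescaling of the coordinates.

**Theorem 3.4.** *Let $f$ be smooth on $\mathbb R^n$, let $\Phi$ be a diffeomorphism of $\mathbb R^n$, and put $F(x,z):=f(x)+\frac12|z|^2$ on $\mathbb R^{2n}$. Then there are $w_j\in\mathcal D_2(F)$ and positive diagonal matrices $\Lambda_j$ such that*
$$(w_j\circ\Lambda_j)(\xi,\zeta)\ \longrightarrow\ f(\Phi(\zeta))+\tfrac12|\xi|^2\quad\text{in }C^\infty(\mathbb R^{2n}).\tag{3.1}$$

*Proof.* Put $\Psi:=\Phi^{-1}$ and $Q:=(D\Phi\,D\Phi^{\mathsf T})^{1/2}$. Then $Q$ is smooth and positive definite, and $D\Phi^{-1}Q$ is orthogonal, where $D\Phi^{-1}$ denotes the inverse matrix. For $\varepsilon>0$, define
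$$U_\varepsilon(\xi,\zeta):=\bigl(\varepsilon Q(\zeta)\xi+\Phi(\zeta),\ \zeta\bigr),\qquad V_\varepsilon(x,z):=\bigl(x,\ (z-\Psi(x))/\varepsilon\bigr).$$
These are partial gradient maps, with potentials $\frac\varepsilon2\langle Q(\zeta)\xi,\xi\rangle+\langle\Phi(\zeta),\xi\rangle$ and $\varepsilon^{-1}(\frac12|z|^2-\langle\Psi(x),z\rangle)$, respectively.

The second component of $V_\varepsilon\circ U_\varepsilon$ equals
$$-\int_0^1D\Psi\bigl(\Phi(\zeta)+s\varepsilon Q(\zeta)\xi\bigr)\,Q(\zeta)\xi\,ds.$$
As $\varepsilon\downarrow0$, it converges in $C^\infty$ to $-D\Phi(\zeta)^{-1}Q(\zeta)\xi$, which has norm $|\xi|$. The first component converges to $\Phi(\zeta)$. Thus $F\circ V_\varepsilon\circ U_\varepsilon$ converges to the right-hand side of (3.1).

By Lemma 3.2, this right-hand side is therefore a limit of functions $F\circ(\Lambda\nabla a)\circ(\Lambda'\nabla b)$, with $a,b\in\mathcal L$ and $\Lambda,\Lambda'$ positive diagonal. Put $C:=\Lambda^{-1}\Lambda'$. The identity $\Lambda\nabla a=\nabla(a\circ\Lambda)\circ\Lambda^{-1}$, used twice, gives
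$$F\circ(\Lambda\nabla a)\circ(\Lambda'\nabla b)=F\circ\nabla(a\circ\Lambda)\circ\nabla(b\circ C)\circ C^{-1}.$$
By Lemma 3.1, the last function is a limit of functions $w\circ C^{-1}$ with $w\in\mathcal D_2(F)$. A diagonal choice completes the proof. ∎

## 4. Removable errors and the exact classification

We now pass from approximation to equality. For a smooth function $F$, write $[F]:=\sup_x\|D^2F(x)\|$. Let $M$ be a symmetric matrix, not necessarily definite, with $\|M\|[F]<1$. Then $T_F:=\mathrm{id}+M\nabla F$ is a diffeomorphism, and we define $E_MF$ by
$$E_MF(T_Fx):=F(x)+\tfrac12\langle M\nabla F(x),\nabla F(x)\rangle.\tag{4.1}$$
For $M=tI$ with $t>0$, this is the Moreau envelope. Differentiation gives
$$\nabla E_MF\circ T_F=\nabla F,\qquad D^2E_MF\circ T_F=D^2F\,(I+MD^2F)^{-1}.\tag{4.2}$$
Three properties follow directly from (4.1) and (4.2).

- **(E1)** We have $[E_MF]\le[F]/(1-\|M\|[F])$. If $\|M\|[F]<\frac12$, then $\mathrm{id}-M\nabla E_MF=T_F^{-1}$ and $E_{-M}E_MF=F$.
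- **(E2)** If $F=G$ on an open set $U$, then $E_MF=E_MG$ on $T_F(U)$. In particular, $E_Mk$ vanishes outside the support of $k$.
- **(E3)** If $F_j\to F$ in $C^2_{\rm loc}$ and $\limsup\|M\|[F_j]<1$, then $T_{F_j}^{-1}\to T_F^{-1}$ locally uniformly and $E_MF_j\to E_MF$ in $C^2_{\rm loc}$.

For (E3), one uses that the maps $T_{F_j}^{-1}$ have a common Lipschitz constant. The next lemma turns these operators into exact chains of dualizations.

**Lemma 4.1.** *Let $L>0$ and $\|M\|\le1/(6L)$. Suppose that $[a],[b],[G]<L$ and $E_Ma-E_Mb=E_MG$. Then $G\in\mathcal D_4(a-b)$.*

*Proof.* Put
$$\lambda:=2L,\qquad h:=\tfrac\lambda2|\cdot|^2,\qquad P:=(I-\lambda M)^{-1},\qquad N:=PM.$$
Then $N$ is symmetric, $\|N\|\le1/(4L)$, and $P=I+\lambda N$. If $[u]<L$, then $LI<D^2(u+h)<3LI$. Consequently, both $u+h$ and
$$\hat u:=(u+h)^*+\tfrac12\langle N\cdot,\cdot\rangle$$
belong to $\mathcal L$.

Given $x$, write $p=\nabla u(x)$, $s=x+Mp$, and $y=\lambda x+p$. Then $\nabla\hat u(y)=x+Ny=Ps$. Using Young's equality, and then expanding with $N(I-\lambda M)=M$, we get
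$$\hat u^*(Ps)=u(x)+h(x)+\tfrac12\langle Ny,y\rangle=E_Mu(s)+\tfrac\lambda2\langle Ps,s\rangle.\tag{4.3}$$

Now $a-b=(a+h)-(b+h)$ has the dual $\hat b-\hat a$. This has the dual $\hat a^*-\hat b^*$, which equals $(E_Ma-E_Mb)\circ P^{-1}$ by (4.3). The same computation for the pair $(G,0)$ shows that $E_MG\circ P^{-1}\in\mathcal D_2(G)$. These two functions are equal, and duality is symmetric. ∎

Until Theorem 4.5, we fix a coercive Morse function $f$, an orientation-preserving diffeomorphism $\Phi$, and a ball $B$. We first replace $f\circ\Phi$ by a target with bounded Hessian.

Write $f\circ\Phi=g-h$ with $g,h\in\mathcal L$. By Theorem 3.3 and Corollary 2.5, $w:=h^*-g^*$ lies in $\operatorname{cl}\mathcal D(f)$. Apply Lemma 2.2 to $g^*$ and $h^*$ on a ball containing $\nabla g(B)\cup\nabla h(B)$. We obtain $r$ and $\mu>0$ such that $g^*+r$ and $h^*+r$ have Hessians greater than $\mu I$ everywhere. Put
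$$\varphi:=(g^*+r)^*-(h^*+r)^*.$$
Then $\varphi=f\circ\Phi$ on $B$, and $[\varphi]\le1/\mu$ by (2.1). Since $\varphi\in\mathcal D_2(f\circ\Phi)$, Proposition 2.6 shows that $\varphi$ is a coercive Morse function with the same critical values as $f$.

Next choose $w_j\in\mathcal D(f)$ with $w_j\to w=(h^*+r)-(g^*+r)$. Lemma 2.4, (2.1), and (2.2) provide duals $F_j$ of $w_j$ with $F_j\to\varphi$ and $[F_j]\le1/\mu$. Set $L:=2/\mu$ and $m_0:=1/(6L)$.

Call a sequence $(F_j)$ *admissible* if
$$F_j\in\mathcal D(f),\qquad F_j\to\varphi\ \text{ in }C^2_{\rm loc},\qquad\limsup_j\,[F_j]<L.$$
We have just shown that admissible sequences exist. Call a sequence $(k_j)$ of smooth functions *negligible* if their supports lie in one compact set and $k_j\to0$ in $C^2$.

**Lemma 4.2.** *Let $(F_j)$ be admissible, let $(k_j)$ be negligible with supports in a compact set $S$, and let $\|M\|\le m_0$. Put*
$$H_j:=E_M(F_j+k_j)-E_Mk_j,\qquad G_j:=E_{-M}H_j.\tag{4.4}$$
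*Then $(G_j)$ is admissible, and $(G_j-F_j)$ is negligible, with $G_j-F_j$ supported in $S\cup T_{F_j}^{-1}(S)$.*

*Proof.* By (E1), $\|M\|[H_j]\le\frac15+o(1)$. Hence $G_j$ is defined and $E_MG_j=H_j$. By (E3), $H_j\to E_M\varphi$ and $G_j\to\varphi$ in $C^2_{\rm loc}$.

By (E2), $H_j=E_MF_j$ outside $T_{F_j}(S)\cup S$. Applying (E2) again, now with $-M$, we find that $G_j=F_j$ outside $S\cup T_{F_j}^{-1}(S)$. By (E3), these sets lie in one compact set. So $(G_j-F_j)$ is negligible, and therefore $\limsup[G_j]<L$.

Finally, Lemma 4.1 with $a=F_j+k_j$ and $b=k_j$ gives $G_j\in\mathcal D_4(F_j)\subseteq\mathcal D(f)$. ∎

We first use (4.4) to correct the error near a critical point.

**Lemma 4.3.** *Let $(F_j)$ be admissible, let $x_0$ be a critical point of $\varphi$, and let $W$ be an open neighborhood of $x_0$. Then there is an admissible sequence $(G_j)$ such that $G_j=F_j$ outside $W$ and $G_j=\varphi$ on a neighborhood of $x_0$ that does not depend on $j$.*

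*Proof.* Take $M:=\varepsilon\,(D^2\varphi(x_0))^{-1}$, with $\varepsilon>0$ so small that $\|M\|\le m_0$. Write $T:=T_\varphi$ and $\omega:=E_M\varphi$. Then $Tx_0=x_0$ and $DT(x_0)=(1+\varepsilon)I$, whatever the index of $x_0$. Also, $x_0$ is an isolated critical point of $\omega$, and $\omega(x_0)=\varphi(x_0)$. We look for $k_j$ such that $H_j=\omega$ near $x_0$ in (4.4).

For a smooth $F$, define $\Sigma_F(x,q):=(x',q')$ by
$$p=q+\nabla F(x),\qquad s=x+Mp,\qquad q'=p-\nabla\omega(s),\qquad x'=s-Mq'.\tag{4.5}$$
This is a composition of four shears, each of which is a symplectic diffeomorphism of $\mathbb R^n\times\mathbb R^n$. By (4.2), $\Sigma_\varphi(x,0)=(Tx,0)$. Thus $D\Sigma_\varphi(x_0,0)$ is block triangular and symplectic, with diagonal blocks $(1+\varepsilon)I$ and $(1+\varepsilon)^{-1}I$. Since $\Sigma_{F_j}\to\Sigma_\varphi$ in $C^1_{\rm loc}$, Lemma 2.7 applies and provides $O$, $e_j$, and $\gamma_j$.

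Backward iteration preserves the symplectic form and sends vectors tangent to the unstable manifold to zero. Hence the form vanishes on the graph of $\gamma_j$, that is, $D\gamma_j$ is symmetric. So $\gamma_j=\nabla\kappa_j$ on $O$, where $\kappa_j(x_0)=0$ and $\kappa_j\to0$ in $C^2(O)$.

Choose a smooth cutoff $\chi$ that equals $1$ on an open neighborhood $O'$ of $x_0$ and whose support $S\subset O$ is compact and satisfies $S\cup T^{-1}(S)\subset W$. Put $k_j:=\chi\kappa_j$. This sequence is negligible. By Lemma 4.2, the sequence $(G_j)$ in (4.4) is admissible and equals $F_j$ outside $W$.

Let $O''$ be an open ball centered at $x_0$ such that its closure and the image of its closure under $T^{-1}$ lie in $O'$. We also require that $x_0$ be the only critical point of $\omega$ in $O''$. For $s\in O''$, put
$$x':=T_{k_j}^{-1}(s),\qquad q':=\nabla k_j(x'),\qquad(x,q):=\Sigma_{F_j}^{-1}(x',q').$$
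Then $x'=s-Mq'$, so $s$ is the intermediate point in (4.5), and $x=T^{-1}(s)-Mq'$. Since $q'\to0$ uniformly, both $x'$ and $x$ lie in $O'$ for large $j$. Thus $(x',q')$ lies on the graph of $\gamma_j$. By invariance, so does $(x,q)$, that is, $q=\nabla k_j(x)$. It follows that $p=\nabla(F_j+k_j)(x)$ and $s=T_{F_j+k_j}(x)$. Now (4.2) and (4.5) give
$$\nabla H_j(s)=p-q'=\nabla\omega(s).$$
Therefore $H_j-\omega$ is constant on $O''$.

To find the constant, take $(x,q)=(x',q')=e_j$. The point $s=x+Mq$ belongs to $O''$ for large $j$. By (4.5), $Mp=Mq$, so $p=q$. Hence $\nabla F_j(x)=0$ and $\nabla\omega(s)=0$, and thus $s=x_0$. Formula (4.1) yields
$$H_j(x_0)-\omega(x_0)=F_j(x)-\varphi(x_0).$$
The right-hand side tends to zero. By Proposition 2.6, both of its terms are critical values of $f$, and these have no finite accumulation point. So the constant is zero for large $j$. By (E1) and (E2), $G_j=\varphi$ on $T^{-1}(O'')$. ∎

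Away from the critical points, we shall move the error out of $B$. Call a point *removable* if it has an open neighborhood $U$ with the following property: for each admissible $(F_j)$ and each negligible $(\psi_j)$ with supports in $U$, there is an admissible $(G_j)$ such that $G_j=F_j-\psi_j$ on $B$.

**Lemma 4.4.** *If $n\ge2$, then every noncritical point of $\varphi$ is removable.*

*Proof.* The set of removable points is open. It contains the complement of $B$, because there one can take $G_j=F_j$. We claim that
$$x'\text{ is removable and }|x-x'|\le m_0|\nabla\varphi(x')|\quad\Longrightarrow\quad x\text{ is removable}.\tag{4.6}$$

Indeed, a suitable multiple $M$ of a symmetric orthogonal matrix satisfies $\|M\|\le m_0$ and $x=x'+M\nabla\varphi(x')=T_\varphi(x')$. Let $U'$ be a neighborhood witnessing the removability of $x'$. Choose a bounded open neighborhood $U$ of $x$ with $T_\varphi^{-1}(\overline U)\subset U'$.

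Let $(F_j)$ be admissible, and let $(\psi_j)$ be negligible with supports in $U$. Put $F_j^0:=F_j-\psi_j$. By Lemma 4.2 with $k_j=-\psi_j$, the sequence
$$F_j':=E_{-M}\bigl(E_MF_j^0-E_M(-\psi_j)\bigr)$$
is admissible, and $\psi_j':=F_j'-F_j^0$ is negligible. By (E2), $E_M(-\psi_j)$ vanishes outside $\overline U$. Hence, by (E1) and (E2), $\psi_j'$ is supported in $T_{F_j^0}^{-1}(\overline U)$. By (E3), this set lies in $U'$ for large $j$. Since $x'$ is removable, some admissible sequence equals $F_j'-\psi_j'=F_j-\psi_j$ on $B$. This proves (4.6).

Let $\Omega:=\{\nabla\varphi\ne0\}$. By (4.6), the removable points of $\Omega$ form a relatively closed subset of $\Omega$. This subset is also open and nonempty. The set $\Omega$ is the complement of a closed discrete set, so it is connected when $n\ge2$. The assertion follows. ∎

**Theorem 4.5.** *Let $n\ge2$, let $f$ be a coercive Morse function on $\mathbb R^n$, and let $\Phi$ be an orientation-preserving diffeomorphism of $\mathbb R^n$. Then the following assertions hold:*

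(i) *For each ball $B$, there is $w\in\mathcal D(f)$ such that $w=f\circ\Phi$ on $B$.*

(ii) *For each $c\in\mathbb R$, there is $w\in\mathcal D(f)$ such that $w=f\circ\Phi$ on $\{f\circ\Phi\le c\}$ and $w>c$ elsewhere.*

*Proof.* (i) Start with an admissible sequence. Apply Lemma 4.3 in turn at the finitely many critical points of $\varphi$ in $B$, using disjoint neighborhoods $W$. We obtain an admissible $(F_j)$ such that $F_j=\varphi$ on a fixed open set $V$ containing these points.

The compact set $B\setminus V$ consists of removable points, by Lemma 4.4. Cover it by corresponding neighborhoods $U_1,\dots,U_l$. Choose smooth functions $\chi_i$, with compact support in $U_i$, whose sum is $1$ on $B\setminus V$. The sequences $\psi_j^i:=\chi_i(F_j-\varphi)$ are negligible, and
$$F_j-\psi_j^1-\dots-\psi_j^l=\varphi\quad\text{on }B.$$
Removing $\psi^1_j,\dots,\psi^l_j$ one after another produces an admissible sequence whose late terms equal $\varphi=f\circ\Phi$ on $B$. Any such term can serve as $w$.

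(ii) Apply (i) to a ball $B$ that contains $\{f\circ\Phi\le c\}$ in its interior. By Proposition 2.6, $w$ is coercive and has the same finite number of critical points with value at most $c$ as $f\circ\Phi$. All of them therefore lie in $B$. Since $w>c$ on $\partial B$, a point outside $B$ with $w\le c$ would produce a further such critical point, namely a minimizer of $w$ outside $B$. Hence $w>c$ outside $B$. ∎

Combining this theorem with Proposition 2.6, we get the classification.

**Corollary 4.6.** *Let $n\ge2$, let $f$ and $\tilde f$ be coercive Morse functions on $\mathbb R^n$, and let $c\in\mathbb R$. Then the following assertions are equivalent:*

(i) *$\min\{\tilde f,c\}=\min\{w,c\}$ for some iterated dual $w$ of $f$.*

(ii) *$\min\{\tilde f,c\}=\min\{f\circ\Phi,c\}$ for some orientation-preserving diffeomorphism $\Phi$ of $\mathbb R^n$.*

*Remark* 4.1. The assumption $n\ge2$ was used only in Lemma 4.4, where it suffices that each component of $\Omega$ meet the complement of $B$. Hence Theorem 4.5 also holds when $n=1$ and $f$ has only one critical point. In the remaining one-dimensional cases, and for functions with degenerate critical points, we have proved only the approximate statement of Theorem 3.3.

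## 5. Hidden convexity

We say that a smooth coercive function $w$ is *convex below $c$* if the set $\{w\le c\}$ is convex and $w$ is convex on it. If, in addition, $D^2w$ is positive definite on this compact set, then $w$ is *strongly convex below $c$*.

The following global Morse lemma is known (cf. [4, section 3]). We include its short proof.

**Lemma 5.1.** *Let $f$ be smooth and coercive, with minimum value $v$. Suppose that $f$ has exactly one critical point and that this point is nondegenerate. Then $f\circ\Phi=v+\frac12|\cdot|^2$ for some orientation-preserving diffeomorphism $\Phi$ of $\mathbb R^n$.*

*Proof.* The Morse lemma gives a local chart $\phi$, sending $0$ to the minimizer, with $f(\phi(\xi))=v+\frac12|\xi|^2$. Patch the image under $\phi$ of the vector field $\xi\mapsto\xi$ with $2(f-v)\nabla f/|\nabla f|^2$. This gives a smooth vector field $Z$ that equals the former near the minimizer and satisfies $\langle Z,\nabla f\rangle=2(f-v)$ everywhere.

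Its flow $\Xi_t$ multiplies $f-v$ by $e^{2t}$. Hence the flow is complete, and all backward trajectories converge to the minimizer. For large $t$, the point $\Phi(\xi):=\Xi_t(\phi(e^{-t}\xi))$ is independent of $t$. The map $\Phi$ is smooth, has the smooth inverse $x\mapsto e^t\phi^{-1}(\Xi_{-t}x)$, and satisfies the required identity. If necessary, compose it with a reflection. ∎

**Theorem 5.2.** *Let $f$ be smooth and coercive on $\mathbb R^n$, $n\ge1$, with minimum value $v$. Put $F(x,z):=f(x)+\frac12|z|^2$ on $\mathbb R^{2n}$. Then the following assertions are equivalent:*

(i) *The function $f$ has exactly one critical point, and this point is nondegenerate.*

(ii) *For each $c>v$, some $w\in\mathcal D_2(F)$ is strongly convex below $c$.*

(iii) *For each $c>v$, some $w\in\mathcal D(f)$ satisfies $\min\{w,c\}=\min\{v+\frac12|\cdot|^2,\,c\}$.*

*Proof.* Suppose that (ii) or (iii) holds. Then $w$ has exactly one critical point with value less than $c$, and this point is nondegenerate. By Proposition 2.6, the same is true of $F$ or $f$, respectively. The critical points of $F$ are the points $(x,0)$ with $x$ critical for $f$, and they have the same values and the same nullity. Since $c$ is arbitrary, (i) follows.

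Conversely, assume (i), and take $\Phi$ from Lemma 5.1. Then (iii) follows from Theorem 4.5(ii) and Remark 4.1.

To prove (ii), apply Theorem 3.4. The functions $u_j:=w_j\circ\Lambda_j$ converge in $C^\infty$ to $v+\frac12(|\xi|^2+|\zeta|^2)$. Choose a ball $B$ on whose boundary this limit exceeds $c$. For large $j$, the function $u_j$ has positive definite Hessian on $B$, exceeds $c$ on $\partial B$, and satisfies $u_j(0)<c$. In particular, it has a critical point in the interior of $B$.

By Proposition 2.6, $u_j$ is coercive and has no other critical point. Hence $u_j>c$ outside $B$, since otherwise it would have a local minimizer there. Thus $u_j$ is strongly convex below $c$. This property is invariant under invertible linear maps, so $w_j$ has it too. ∎

*Remark* 5.1. In (ii), minimizing $w$ over $\{w\le c\}$ is a strongly convex program with optimal value $v$. Let $F=g-h$ and $h^*-g^*=g'-h'$ be the two decompositions used. If $y$ solves this program, then $\nabla g^*(\nabla g'^*(y))$ minimizes $F$, by Lemma 2.3(i). Thus the problem has a dual that is both convex and free of gap, and the primal solution is recovered by two gradient maps.

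One example shows that the number two and the restriction to a level are essential.

*Example* 5.1. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$f(x):=\bigl|x\,e^{-2\pi i|x|^2}-3\bigr|^2,\qquad\text{that is,}\qquad f(re^{i\theta})=r^2+9-6r\cos(\theta-2\pi r^2).$$
The map $x\mapsto xe^{-2\pi i|x|^2}$ is a norm-preserving diffeomorphism. So $f$ is smooth and coercive and satisfies Theorem 5.2(i). Moreover, $f(0)=9$, $\nabla f(0)\ne0$, and $f(x)\ge(3-|x|)^2$. Each ray from the origin contains

- (a) a point with $0<|x|\le1$ and $f(x)=(3+|x|)^2>9$;
- (b) a point with $2\le|x|\le3$ and $f(x)=(3-|x|)^2\le1$.

**Theorem 5.3.** *For the function $f$ of Example 5.1, the following assertions hold:*

(i) *For no $l\ge0$ does $F(x,z):=f(x)+\frac12|z|^2$, $z\in\mathbb R^l$, have a dual that is convex below $14$.*

(ii) *If $c\ge1$, $w\in\mathcal D_m(f)$, and $\{w\le c\}$ is convex, then $m>4\sqrt c$. In particular, no iterated dual of $f$ is convex on the whole plane.*

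*Proof.* (i) Suppose that $F=g-h$ and that $w=h^*-g^*$ is convex below $14$. For $|z|\le3$, put
$$p:=(0,z),\qquad y:=\nabla h(p),\qquad p':=\nabla g^*(y),\qquad d:=p-p'=\nabla w(y).$$
By Lemma 2.3(i), $F(p')\le w(y)\le F(p)<14$. We record two facts.

First, the convex functions $g-\langle y,\cdot\rangle$ and $h-\langle y,\cdot\rangle$ are minimized at $p'$ and $p$, respectively. Hence their difference $F$ is nondecreasing along the segment from $p'$ to $p$, and
$$F(p-sd)\le F(p)\quad\text{for }s\in[0,1].\tag{5.1}$$

Second, for $s\ge0$ the point $y_s:=\nabla h(p+sd)$ satisfies $\langle y_s-y,d\rangle\ge0$, by monotonicity of $\nabla h$. So $w(y_s)\ge w(y)$: this follows from convexity if $w(y_s)\le14$, and is trivial otherwise. By Lemma 2.3(i),
$$F(p+sd)\ge F(p')\quad\text{for }s\ge0.\tag{5.2}$$

Write $d=(d_1,d_2)\in\mathbb R^2\times\mathbb R^l$. Apply Brouwer's theorem to the map sending $z$ to the projection of $z-d_2(z)$ onto the ball of radius $3$. We obtain $z$ such that $d_2=-tz$, where $t\ge0$ and either $t=0$ or $|z|=3$. (If $l=0$, take $t=0$.) For this $z$, (5.1) gives
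$$f(-sd_1)\le9-st|z|^2\quad\text{for }s\in[0,1].$$
By (a), this forces $|d_1|<1$. Taking $s=1$, we get $t|z|^2\le9-(3-|d_1|)^2\le6|d_1|$, so $t\le\frac23|d_1|$. If $d_1=0$, then $d=0$ and $p$ is a critical point of $F$, contrary to $\nabla f(0)\ne0$. Hence $d_1\ne0$.

By (b), there is $s>0$ with $s|d_1|\le3$ and $f(sd_1)\le1$. Then $st\le2$, and
$$F(p+sd)=f(sd_1)+\tfrac12(1-st)^2|z|^2\le1+\tfrac12|z|^2.$$
On the other hand, $F(p')\ge(3-|d_1|)^2+\frac12|z|^2>4+\frac12|z|^2$. This contradicts (5.2).

(ii) Put $R:=\sqrt c+2$ and $\gamma(r):=re^{2\pi ir^2}$ for $r\in[R,R+1]$. Then $f(\gamma(r))=(r-3)^2\le c$. Choose $p$ with $|p|=R-1$ and $f(p)=(R+2)^2>c$. Along the path, the argument of $\gamma$ increases by $(4R+2)\pi$. Since $|p|<|\gamma|$, the argument of $\gamma-p$ increases by more than $(4R+1)\pi$.

At each dualization, with decomposition $g-h$, replace $\gamma$ by $\nabla h\circ\gamma$ and $p$ by $\nabla g(p)$. By Lemma 2.3(i), the new function is at most $c$ on the new path and exceeds $c$ at the new point. By Lemma 2.3(ii), the old and new vectors $\gamma(r)-p$ form an acute angle for every $r$. Hence the total increase of the argument changes by less than $\pi$. After $m$ dualizations, it still exceeds $(4R+1-m)\pi$.

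If $\{w\le c\}$ is convex, then the final point is strictly separated from the final path by a line, so the increase is less than $\pi$. Thus $m>4R>4\sqrt c$. A dual that is convex on the whole plane would satisfy this inequality for every $c\ge1$, which is impossible. ∎
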